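\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\elem}{\mathit{elem}}
\newcommand{\Con}{\mathcal{C}}
\newcommand{\Split}{\textnormal{\textsc{Split}}}
\newcommand{\Gather}{\textnormal{\textsc{Gather}}}
\newcommand{\Throw}{\textnormal{\textsc{Throw}}}
\newcommand{\Darts}{\textnormal{\textsc{Darts}}}
\newcommand{\Probe}{\textnormal{\textsc{Probe}}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\title{\textbf{Relational coarsest partitions in expected linear parallel time when concurrent writes are serialised}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The linear time parallel bisimulation algorithm of Martens et al.\ lets any number of processors write to one memory cell in a single step. Atomic instructions serve such writes one at a time. We show that expected linear time is still attainable under this cost. For the relational coarsest partition problem with $n$ states and $m$ transitions, we give a Las Vegas algorithm with expected time $\bigO(n)$ on the CRQW PRAM, where concurrent reads are free and $k$ simultaneous writes to a cell cost $k$ steps. It uses $\bigO((1+m/n)\log n)$ processors instead of $\max(n,m)$, so its expected work matches the sequential Paige--Tarjan algorithm. On the same number of processors, deterministic variants take time $\bigO(n)$ on the common CRCW PRAM and $\bigO(n\log(2+m/n))$ on the CREW PRAM. For transition systems with any set $\Act$ of labels, we obtain deterministic time $\bigO(n+\log^2|\Act|)$ on an arbitrary CRCW PRAM with $\bigO((1+m/n)\log(n+m))$ processors, where the previous time bound was $\bigO(n+|\Act|)$.
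\end{abstract}

\section{Introduction}
Strong bisimilarity is a standard behavioural equivalence on transition systems. On a system with $n$ states and $m$ unlabelled transitions, computing it is known as the Relational Coarsest Partition Problem (RCPP). Kanellakis and Smolka~\cite{KS} solved RCPP in $\bigO(nm)$ sequential time, and Paige and Tarjan~\cite{PT} in $\bigO((n+m)\log n)$ time. Martens, Groote, van den Haak, Hijma and Wijs~\cite{MGHHW,MGHHWj} parallelised the former algorithm and obtained $\bigO(n)$ time on $\max(n,m)$ processors.

Their algorithm performs $\bigO(n)$ iterations of constant time. In each iteration, a splitter and the leaders of the new blocks are chosen by letting all candidates write to the same cell. Martens et al.\ point out two difficulties with this. Their GPU implementation relies on data races, and removing the races with atomic instructions serialises the writes. Moreover, leaders cannot be elected in constant time when writes are exclusive.

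This suggests a question that, to our knowledge, has not been studied: \emph{can RCPP be solved in linear time if simultaneous writes to a cell are paid for one by one?} The matching cost model is the concurrent-read queue-write (CRQW) PRAM of Gibbons, Matias and Ramachandran~\cite{GMR}. In this model the algorithm of~\cite{MGHHW} takes $\Omega(n^2)$ time in the worst case. For instance, if all initial blocks are singletons, then $n,n-1,\dots,1$ processors compete to choose the splitter. Removing the concurrent writes by a general simulation gives $\bigO(n\log n)$ time, as does the earlier algorithm of Rajasekaran and Lee~\cite{RL}.

We answer the question positively with a randomised algorithm that is always correct and runs in expected linear time. The construction also reduces the work of a linear time solution from the Kanellakis--Smolka bound to the Paige--Tarjan bound. If concurrent writes of equal values are free, it does so deterministically. For partition refinement algorithms, both the time and the work are then optimal in the worst case~\cite{GMV}. Table~\ref{tab} lists the results. Our algorithms use up to a logarithmic factor more memory than that of~\cite{MGHHW}.

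\begin{table}[h]
\centering
\begin{tabular}{l|l|l|l|l}
Input & Write rule & Time & Processors & Source\\\hline
unlabelled & exclusive & $\bigO(n\log n)$ & $(m/n)\log n$ & \cite{RL}\\
unlabelled & arbitrary & $\bigO(n)$ & $\max(n,m)$ & \cite{MGHHW}\\
unlabelled & common & $\bigO(n)$ & $n^2$ & \cite{MGHHW}\\
labelled & arbitrary & $\bigO(n+|\Act|)$ & $\max(n,m)$ & \cite{MGHHW}\\\hline
unlabelled & exclusive & $\bigO(n\log(2+m/n))$ & $p$ & Theorem~\ref{thm:det}\\
unlabelled & common & $\bigO(n)$ & $p$ & Theorem~\ref{thm:det}\\
unlabelled & queue & $\bigO(n)$ expected & $p$ & Theorem~\ref{thm:queue}\\
labelled & arbitrary & $\bigO(n+\log^2|\Act|)$ & $p$ & Theorem~\ref{thm:lts}
\end{tabular}
\caption{\label{tab}Parallel bounds, with $p=\lceil(1+m/n)\log(n+m)\rceil$. Concurrent reads are free throughout.}
\end{table}

The idea is to give up constant time iterations. An iteration that splits $s$ states off a block may take about $s^{7/8}$ steps, because these costs add up to $\bigO(n)$. We arrange that only $\bigO(s)$ processors have something to report about such a split, however many transitions are inspected. Random sampling then collects the reports cheaply when there are many. When there are few, we let them queue and charge the delay to the states that are split off. Those states are now in a very small block, whose later splits can be predicted from packed machine words, so a state is charged in only one iteration.

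Section~\ref{sec:prelim} fixes the models and the problems. Section~\ref{sec:rcpp} gives an algorithm for RCPP in which all concurrent writes are confined to one subroutine. Section~\ref{sec:queue} deals with serialised writes and Section~\ref{sec:lts} with action labels. Earlier work and the origin of our tools are discussed in Section~\ref{sec:related}.

\section{Preliminaries}\label{sec:prelim}
\subsection{The PRAM Model}
A PRAM has numbered processors that run in lock-step on a shared memory. Words have $\Theta(\log(n+m))$ bits, and arithmetic, shifts and bitwise operations take one step. In a randomised algorithm, a processor can draw a random word in one step. Any number of processors may read a cell at once. We consider four rules for writing.
\begin{itemize}
\item \textbf{(Exclusive, CREW)} No two processors write to the same cell in the same step.
\item \textbf{(Queue, CRQW)} A step costs $\max(1,\kappa)$ time, where $\kappa$ is the largest number of processors that write to one cell in that step. An arbitrary one of their values is stored.
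\item \textbf{(Common CRCW)} Simultaneous writes to a cell take one step and must have equal values.
\item \textbf{(Arbitrary CRCW)} Simultaneous writes to a cell take one step, and an arbitrary one succeeds.
\end{itemize}
The \emph{work} of an algorithm is its time multiplied by its number of processors. Logarithms are binary and $n\geq2$. We always use
\[
p=\lceil(1+m/n)\log(n+m)\rceil\geq\log n
\]
processors. The following operations are standard; sorting is due to Cole~\cite{Cole}.

\begin{fact}\label{fact:basic}
A CREW PRAM with $p$ processors computes (segmented) prefix sums of $z$ values in time $\bigO(1+z/p+\log z)$, and sorts $z$ keys in time $\bigO(1+(1+z/p)\log z)$. It concatenates $b$ array segments of total length $z$ in time $\bigO(1+(b+z)/p+\log b)$.
\end{fact}

For the last operation, one drops the empty segments and takes prefix sums of the lengths. Each processor then locates its share of $\lceil z/p\rceil$ entries by binary search. Note that the logarithmic term depends on $b$ and not on $z$.

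\subsection{Strong Bisimulation}
A labelled transition system (LTS) has a set $S$ of $n$ states, a set $\Act$ of labels and a set of $m$ transitions $x\xrightarrow{a}y$, given as a list without repetitions. For $U\subseteq S$, let $\pre_a(U)$ be the set of states with an $a$-transition into $U$. We omit the subscript when there is only one label.

The elements of a partition $\pi$ of $S$ are called \emph{blocks}. We call $\pi$ \emph{stable under} $U$ if every set $\pre_a(U)$ is a union of blocks, and \emph{stable} if it is stable under each of its blocks. The stable partitions are exactly those that induce a strong bisimulation. As in~\cite{MGHHW}, we distinguish two problems.
\begin{description}
\item[RCPP.] Given an LTS with one label and a partition $\pi_0$, find the coarsest stable refinement of $\pi_0$.
\item[BCRP] (Bisimulation Coarsest Refinement Problem). Given any LTS, find its coarsest stable partition, which consists of the bisimilarity classes.
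\end{description}
For RCPP we have $m\leq n^2$, so $pn=\Theta((n+m)\log n)$. An instance of BCRP becomes one of RCPP if we replace $x\xrightarrow{a}y$ by $x\to(a,y)\to y$, and start with $S$ as one block and one further block for each label. Our bounds for RCPP therefore also hold for BCRP over any fixed set of labels.

\subsection{The Cost of a Sequence of Splits}
We will charge a split whose smaller part has $s$ elements an amount of time proportional to
\[
\varphi(s)=s^{7/8}+s/\log n .
\]
This function is increasing and subadditive. The next lemma is a form of the classical smaller-half argument.

\begin{lemma}\label{lem:sum}
Let a partition of $n$ elements be refined by repeatedly splitting a set in two, and let $s_1,s_2,\dots$ be the sizes of the smaller parts. For each $t\geq1$, at most $n/t$ of the $s_i$ are at least $t$. Moreover, $\sum_i\varphi(s_i)=\bigO(n)$.
\end{lemma}
\begin{proof}
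We show by induction that a set of size $z$ and its descendants undergo at most $\max(0,z/t-1)$ splits with $s_i\geq t$. If the set is split into parts of sizes $z_1,z_2\geq t$, the number is at most $1+(z_1/t-1)+(z_2/t-1)=z/t-1$. Otherwise, only splits inside the larger part count. This proves the first claim. Grouping the $s_i$ by powers of two gives
$\sum_i\varphi(s_i)\leq\sum_{j=0}^{\lfloor\log n\rfloor}n2^{-j}\varphi(2^{j+1})=\bigO(n)$.
\end{proof}

\section{Relational Coarsest Partition Problem}\label{sec:rcpp}
\subsection{A Sequential Algorithm}
Algorithm~\ref{alg:pt} is the algorithm of Paige and Tarjan~\cite{PT}. Besides $\pi$, it keeps a coarser partition $\Con$, whose elements we call \emph{constellations}. The operation $\Split(P)$ replaces each block $D$ by $D\cap P$ and $D\setminus P$ if both are non-empty. The block $B$ is called the \emph{splitter}.

\begin{algorithm}[h]
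$\pi:=\pi_0$; $\Split(\pre(S))$; $\Con:=\{S\}$\;
\While{some $C\in\Con$ contains at least two blocks}{
 let $B$ be the smaller of two blocks in $C$\;
 replace $C$ in $\Con$ by $B$ and $C\setminus B$\;
 $P_1:=\pre(B)$; $P_2:=\pre(B)\setminus\pre(C\setminus B)$\;
 $\Split(P_1)$; $\Split(P_2)$\;
}
\caption{\label{alg:pt}Partition refinement according to Paige and Tarjan}
\end{algorithm}

\begin{lemma}\label{lem:pt}
Algorithm~\ref{alg:pt} solves RCPP in fewer than $n$ iterations. If the splitter of iteration $i$ has $b_i$ states and $w_i$ incoming transitions, then
\[
\sum_i\varphi(b_i)=\bigO(n),\qquad\sum_iw_i\leq m\log n,\qquad\sum_i\log(2+w_i)=\bigO(n\log(2+m/n)).
\]
\end{lemma}
\begin{proof}
The solution $\pi^*$ always refines $\pi$. Indeed, $B$ and $C\setminus B$ are unions of blocks of $\pi^*$, and hence so are $P_1$ and $P_2$. Between iterations, $\pi$ is stable under every constellation: a block is either disjoint from $\pre(C)$, or is contained in it and gets divided into the states that reach only $B$, only $C\setminus B$, or both. Each iteration adds a constellation. At the end $\pi=\Con$, so $\pi$ is stable and equals $\pi^*$.

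Since $|B|\leq|C|/2$, the first bound is Lemma~\ref{lem:sum} applied to $\Con$. The successive splitters that contain a given state at least halve in size. This gives $\sum_iw_i\leq m\log n$ and also $\sum_iw_i/b_i\leq2m$. Finally, $\log(2+w_i)\leq\log b_i+\log(2+w_i/b_i)$. The first terms add up to $\bigO(n)$, and by concavity the second terms add up to at most $n\log(2+2m/n)$.
\end{proof}

\subsection{The PRAM Algorithm}
\subsubsection{Data structures}
The states are stored in an array $\elem$, in which each block occupies an interval $[l,h)$. A state knows its position and its block. A block knows its interval and its constellation. Each constellation has a list of its blocks, and the constellations with at least two blocks are kept in a queue. The splitter is the smaller of the first two blocks of the first constellation in this queue, and the first of the two in case of a tie.

The transitions are sorted by source and by target. For each state $x$ and each constellation $C$ that $x$ reaches, a \emph{record} $(x,C)$ holds the name of $C$ and the number of transitions from $x$ into $C$. Each of these transitions points to the record. The records of $x$ fill a prefix of a private array whose length is the out-degree of $x$. When $C$ is divided, $C\setminus B$ keeps its name.

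Line~1 is carried out by sorting the states. By Fact~\ref{fact:basic}, this and the construction of all structures take $\bigO(n)$ time.

\subsubsection{Two subroutines}
The first subroutine, which we call a \emph{tally}, groups items by key without write conflicts.

\begin{lemma}\label{lem:tally}
Consider $b$ array segments, called batches, of total length $z$. Each entry is empty or is an item with a key in $\{0,\dots,K-1\}$ and a value in an abelian group with constant time operations. Suppose that the keys within each batch are distinct. In time $\bigO(1+z/p+\sqrt b+b/\log n)$, a CREW PRAM gives each item the sum of all values with its key, and a rank such that the items with the same key are ranked $0,1,2,\dots$. It uses a zeroed table of size $\bigO(K\log n)$, which it leaves zeroed.
\end{lemma}
\begin{proof}
Let $g=\lceil\min(\sqrt b,\log n)\rceil$. Put batch $i$ in row $\lfloor i/g\rfloor$ and column $i\bmod g$. Concatenate the batches once by rows and once by columns.

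First process the rows one after another, each with all processors. The cell $T[u,j]$ holds the number and the sum of the items with key $u$ seen so far in column $j$. An item takes this number as its \emph{local rank} and adds itself to the cell. Items in one row use different cells.

Next process the columns one after another. In column $j$, the item with key $u$ and local rank $0$ saves the current number in a cell $T[u]$ as the offset for $(u,j)$. It then adds $T[u,j]$ to $T[u]$. Again no two items write to the same cell.

Now $T[u]$ holds the required sum, and the rank of an item is its offset plus its local rank. The items of local rank $0$ clear the cells $T[u,j]$, and the items of rank $0$ clear the cells $T[u]$. The two passes take $\bigO(z/p+\lceil b/g\rceil+g)$ time. The concatenations are within the stated bound because $p\geq\log n$.
\end{proof}

By using batches of one item, we can tally any $b$ items in time $\bigO(1+\sqrt b+b/\log n)$.

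The second subroutine is \Gather{}. When it is called, some number $k$ of the processors are \emph{active}, and each processor knows only whether it is active itself. The subroutine must determine $k$ and list the active processors, in any order, in the first $k$ cells of an array. Its implementation depends on the write rule and is given later.

\subsubsection{The algorithm}
Consider an iteration whose splitter $B$ has $b$ states and $w$ incoming transitions. One processor executes lines 3 and 4 in constant time. Line~5 is done by the counting step below, and each call of $\Split(P)$ by the other three steps.

\begin{description}
\item[Counting.] Tally the transitions into $B$, with one batch for each target, the source as key, and value $1$. The transition of rank $0$ \emph{represents} its source $x$, and knows the number $c$ of transitions from $x$ into $B$. If $c$ equals the number in record $(x,C)$, then $x\in P_2$ and the record is renamed to $(x,B)$. Otherwise, the representative subtracts $c$ from that record and creates a record $(x,B)$. All $w$ transitions then update their pointers. Each of $P_1$ and $P_2$ is now given by an array of $w$ entries, some empty, in which each of its states occurs once.

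\item[Detecting boundaries.] Mark the states of $P$. Let $\chi_i=1$ if $\elem[i]$ is marked and $\chi_i=0$ otherwise. Position $i$ is a \emph{boundary} if $i-1$ and $i$ lie in the same block and $\chi_{i-1}\neq\chi_i$. The first $\min(p,w)$ processors scan the array for $P$ and inspect the two neighbours of each marked state. Each boundary is found exactly once and is put on a private list. The processors with a non-empty list become active and \Gather{} is called. Their lists are then concatenated, and the boundary positions are flagged.

\item[Finding the smaller parts.] A block $D=[l,h)$ has to be split exactly if it has a boundary. Summation by parts gives
\begin{equation}\label{eq:count}
\sum_{i=l}^{h-1}\chi_i=h\chi_{h-1}-l\chi_l+\sum_{i\text{ a boundary of }D}i\,(\chi_{i-1}-\chi_i).
\end{equation}
So one tally of the boundaries, keyed by block, yields the blocks to be split and the sizes $|D\cap P|$. Let $\Delta_D$ be the smaller part of $D$, where we take $D\cap P$ in case of a tie. The boundaries cut $D$ into intervals that we call \emph{runs}, and $\Delta_D$ is a union of runs. A run starts at $l$ or at a boundary, so we can list the starting positions of the runs in $\Delta_D$.

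\item[Performing splits.] Move each $\Delta_D$ to the front of the interval of $D$, using Lemma~\ref{lem:move} below. It becomes a new block. Sort the new blocks by position. In this order, one processor names them and updates the intervals, the lists and the queue. The states of the new blocks read their new block names. Finally, all marks and flags are cleared.
\end{description}

\begin{lemma}\label{lem:move}
Suppose that the boundaries are flagged, and that we are given the starting positions of some runs with $\sigma$ states in total. A CREW PRAM lists these states and moves them to the front of their blocks in time $\bigO(1+\sqrt\sigma+\sigma/\log n)$.
\end{lemma}
\begin{proof}
We find the ends of the runs by doubling. In phase $j=0,1,\dots$, each run whose end is still unknown inspects the $2^j$ positions after its start. A segmented prefix sum finds the first of these, if any, that is a boundary or lies outside the block. A run of length $t$ inspects fewer than $4t$ positions altogether, and there are $\bigO(1+\log\sigma)$ phases. So this takes $\bigO(1+\sigma/p+\log^2\sigma)$ time.

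Concatenating the runs lists the selected states, and we flag them. A tally gives their number $s$ in each block $[l,h)$. We also list the positions $[l,l+s)$. The selected states outside this front interval are as many as the unselected states inside it. Two tallies keyed by block rank the states of both kinds. The two states of rank $r$ find each other through scratch cell $l+r$ and exchange places.
\end{proof}

\subsection{Correctness}
\begin{lemma}\label{lem:correct}
The PRAM algorithm solves RCPP and performs no concurrent writes outside \Gather{}. Its sequence of splitters and partitions depends only on the input, and not on the order in which \Gather{} lists the processors.
\end{lemma}
\begin{proof}
The counting step keeps the records exact and produces $P_1$ and $P_2$. The other steps carry out \Split{}. Correctness thus follows from Lemma~\ref{lem:pt}. Outside the subroutines, each state, record, boundary and block is written by a single processor at a time.

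A split puts a uniquely defined part of a block at the front of its interval. By induction, the interval of each block is therefore determined by the input, although the order of the states inside it need not be. New blocks enter the lists in the order of their intervals. Hence the lists, the queue and the next splitter are determined as well.
\end{proof}

\subsection{Complexity analysis}
\begin{lemma}\label{lem:rest}
Apart from fewer than $2n$ calls of \Gather{}, the PRAM algorithm takes $\bigO(n)$ time and $\bigO(m+n\log n)$ memory. In each call, at most $2\sum_D|\Delta_D|$ processors are active, where $D$ ranges over the blocks about to be split.
\end{lemma}
\begin{proof}
Let $\sigma=\sum_D|\Delta_D|$. Each boundary of $D$ is adjacent to a state of $\Delta_D$. So there are at most $2\sigma$ boundaries, which bounds the number of active processors.

Counting takes $\bigO(1+w/p+\varphi(b))$ time. Sorting and registering $t$ new blocks takes $\bigO(1+t)$ time, since $\log t\leq p$. The remainder of a call of \Split{} takes $\bigO(1+w/p+\varphi(\sigma))$ time, and $\varphi(\sigma)\leq\sum_D\varphi(|\Delta_D|)$. By Lemmas~\ref{lem:sum} and~\ref{lem:pt}, the total is $\bigO(n+(m\log n)/p)=\bigO(n)$. All tallies have $\bigO(n)$ keys, so their table has size $\bigO(n\log n)$ and can be zeroed at the start in $\bigO(n)$ time.
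\end{proof}

\begin{lemma}\label{lem:common}
On a common CRCW PRAM, \Gather{} takes deterministic time $\bigO(\log(2+k))$.
\end{lemma}
\begin{proof}
Let $f=\lfloor p^{1/6}\rfloor$, computed once in advance. We may assume $f\geq2$, since otherwise $p$ is bounded. The processors are then leaves of an $f$-ary tree of height $12$. Each active processor marks its leaf and all its ancestors. Going down from the root, we list the marked nodes of each level. There are at most $k$ of them.

If the current list has more than $f$ nodes, then $\log p=\bigO(\log k)$, and we finish with a prefix sum over all processors. Otherwise, the children of the listed nodes form an array of length at most $f^2$. We assign a processor to each triple $u<v<u'$ of positions in it. If $v$ is marked, this processor writes $1$ to a previously cleared cell for $(u,u')$. The marked pairs whose cell is still clear link the marked children into a list. Pointer jumping ranks this list in $\bigO(\log(2+k))$ steps, and termination is detected by a common write. At the end, the active processors erase their marks.
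\end{proof}

\begin{thm}\label{thm:det}
With $p$ processors and $\bigO(m+n\log n)$ memory, RCPP is solved deterministically in time $\bigO(n)$ on the common CRCW PRAM, and in time $\bigO(n\log(2+m/n))$ on the CREW PRAM.
\end{thm}
\begin{proof}
By Lemmas~\ref{lem:correct} and~\ref{lem:rest}, it remains to bound the time for \Gather{}. Under the common rule, a call costs $\bigO(1+\sum_D\varphi(|\Delta_D|))$ by Lemma~\ref{lem:common}, and Lemma~\ref{lem:sum} applies. Under the exclusive rule we take a prefix sum over the first $\min(p,w)$ processors. This costs $\bigO(\log(2+w))$, and Lemma~\ref{lem:pt} applies.
\end{proof}

In particular, for $m=\bigO(n)$, linear time needs only $\bigO(\log n)$ processors and no concurrent writes.

\section{Serialised Writes}\label{sec:queue}
We now obtain expected linear time under the queue rule, for every $m$. We assume that $n$ exceeds a suitable constant and put
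\[
\lambda=\lfloor\tfrac13\sqrt{\log n}\rfloor .
\]

\subsection{Gathering}
\begin{lemma}\label{lem:queue}
On a CRQW PRAM, \Gather{} has a Las Vegas implementation with expected time $\bigO(1+\varphi(k)+\min(k,\lambda))$.
\end{lemma}
\begin{proof}
We use three procedures, each with fresh random bits.

In $\Throw(j)$, each active processor writes its index to a random cell of a cleared array of length $2^j$. It reads the cell back, and overwrites it with a failure symbol if it finds another index. Prefix sums then either detect a failure or compact the array. The time is $\bigO(1+j+\kappa)$, where $\kappa$ is the largest number of processors that chose the same cell. The expected number of ordered pairs of processors in the same cell is at most $k^22^{-j}$. So the failure probability is at most $k^22^{-j}$. For $\kappa\geq1$ there are at least $(\kappa-1)^2$ such pairs, which gives $\mathbb{E}[\kappa]\leq1+k2^{-j/2}$. If $2^j>p$, then $\Throw(j)$ instead takes a prefix sum over all processors. This always succeeds and takes $\bigO(1+j)$ time.

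$\Darts(j_0)$ runs $\Throw(j_0),\Throw(j_0+1),\dots$ until one succeeds. For $j>j_0$, it reaches $\Throw(j)$ with probability at most $\min(1,k^22^{1-j})$. Its expected time is therefore
\[
\bigO\Bigl(1+j_0+\sum_{j\geq j_0}k2^{-j/2}+\sum_{j\geq1}(1+j)\min(1,k^22^{1-j})\Bigr)
=\bigO\bigl(j_0+k2^{-j_0/2}+\log^2(2+k)\bigr).
\]

In $\Probe(q)$, each active processor writes to one designated, cleared cell with probability $q$. The probe is \emph{positive} if somebody writes. Its expected time is $\bigO(1+kq)$.

Let $q_1$ and $q_2$ be $1/\log^2n$ and $1/\lambda$, rounded down to powers of two, and let $J=\lceil2\log\log n\rceil$. \Gather{} runs $\Probe(q_1)$ and, only if that is negative, $\Probe(q_2)$. If either is positive it runs $\Darts(J)$, and otherwise $\Darts(0)$.

Put $a=k(1-q_1)^k$. The probes take expected time $\bigO(1+kq_1+aq_2)$. The probability of running $\Darts(J)$ is at most $kq_1+aq_2$, and that of running $\Darts(0)$ is at most $(1-q_2)^k$. Hence the expected time is
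\[
\bigO\bigl(\log^2(2+k)+(1+J)(kq_1+aq_2)+k2^{-J/2}+k(1-q_2)^k\bigr).
\]
The first term is $\bigO(1+k^{7/8})$. The terms $(1+J)kq_1$ and $k2^{-J/2}$ are $\bigO(k/\log n)$. For every $q\in(0,1]$ we have $k(1-q)^k\leq\min(k,1/q)$, so the last term is $\bigO(\min(k,\lambda))$. The same inequality gives $a\leq k^{7/8}q_1^{-1/8}=\bigO(k^{7/8}\log^{1/4}n)$. Since $q_2=\bigO(\log^{-1/2}n)$, we obtain $(1+J)aq_2=\bigO(k^{7/8})$.
\end{proof}

The term $\min(k,\lambda)$ is not covered by our budget. Lemma~\ref{lem:sum} bounds its total only by $\bigO(n\log\lambda)$, because a block of size $\lambda$ can be halved $\log\lambda$ times. We remove this factor by arranging that a split of such a small block is usually reported by one processor.

\subsection{Small Blocks}
After the initialisation, and at the end of each iteration, every block of at most $\lambda$ states that is not yet contained in a family is declared a \emph{family}. A family is a fixed set of states, and it remains a family when it is split into several blocks. Families are disjoint, and each block is either inside a family or disjoint from all of them. One processor can find the new families by inspecting the initial blocks and the parts of each split, in $\bigO(n)$ time overall.

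We number the members of a family $F$ as $x_0,x_1,\dots$. A subset of $F$ is then a mask of $\lambda$ bits. We store the current partition of $F$ as a matrix of $\lambda^2$ bits. Since $4\lambda^2<\frac12\log n$, any fixed polynomial time function from at most $4\lambda^2$ bits to a word can be tabulated by one processor in $\bigO(n)$ time. The operations on masks, matrices and packed words below are lookups in a constant number of such tables.

\subsubsection{Data structures}
Exact counters for all members of a family do not fit in one word, so we use short fingerprints. Each state $y$ draws an independent uniform string $\rho_y\in\{0,1\}^\lambda$. For $U\subseteq S$, let
\[
\eta(x,U)=\bigoplus_{y\in U,\;x\to y}\rho_y ,
\]
where $\oplus$ is bitwise exclusive or. Each record $(x,C)$ also stores $\eta(x,C)$. These values are initialised by a segmented prefix sum. The counting step maintains them if a transition into $y$ is given the value $(1,\rho_y)$.

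For a family $F$, let $v(F,U)\in\mathbb{Z}\times\{0,1\}^{\lambda^2}$ consist of the number of transitions from $F$ into $U$, and the word whose $i$-th field of $\lambda$ bits is $\eta(x_i,U)$. This quantity is additive in $U$, with addition in the first component and $\oplus$ in the second.

We treat $F$ as one more source. For each $y$ reached by some member, $F$ has an \emph{arc} to $y$ with value $v(F,\{y\})$. The arc is stored with one of the transitions from $F$ to $y$. For each constellation $C$ reached by $F$, a record $(F,C)$ holds $v(F,C)$, and the arcs into $C$ point to it. In each iteration the counting step is run a second time, now for the arcs, comparing first components to decide whether a record is renamed. Afterwards, each family that reaches $B$ has a representative that knows $v(F,B)$ and $v(F,C\setminus B)$.

\begin{lemma}\label{lem:create}
The arcs and records of all families are created in $\bigO(n)$ total time, with exclusive writes and $\bigO(n+m)$ memory.
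\end{lemma}
\begin{proof}
We process the new families, and the members of each, one after another. Two directories, indexed by constellations and by states, point to the records and arcs of the current family $F$. Their entries carry the name of $F$, so old entries can be ignored.

For a member $x_i$, we first handle all records $(x_i,C)$ in parallel. Each creates the record $(F,C)$ if it is absent, and adds its count and its fingerprint, shifted to field $i$. We then handle all transitions $x_i\to y$ in parallel. Each creates the arc to $y$ if it is absent, links it to the record for the constellation of $y$, and adds its contribution. The records of $x_i$ have distinct constellations and its transitions have distinct targets, so all writes are exclusive.

If $F$ has $d$ outgoing transitions, we reserve $2d$ places for its records. The first $d$ correspond to the places for the records of its members, and a record created above takes the place corresponding to its creator. Records created in later iterations, at most $d$ in all, take the other places in order. So allocation needs no coordination between processors. Each state joins at most one family, and the total time is $\bigO(n+m/p)=\bigO(n)$.
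\end{proof}

\subsubsection{The algorithm}
In a call of $\Split(P)$, the representative of $F$ computes and stores a \emph{guess} of $P\cap F$. For $P_1$, the guess consists of the members $x$ with $\eta(x,B)\neq0$. For $P_2$, it consists of those that also satisfy $\eta(x,C\setminus B)=0$. After the states of $P$ have been marked, we proceed as follows.
\begin{enumerate}
\item The representative of $F$ looks up two members of a common block that the guess separates, if they exist. If exactly one of the two is marked, it flags $F$ and creates a \emph{report} naming $F$.
\item Boundaries are found as before. Those outside the families are gathered, and their blocks are split, as in Section~\ref{sec:rcpp}. A boundary in a flagged family is discarded. A boundary in an unflagged family becomes a report naming that family.
\item A second call of \Gather{} collects the reports. They are read one after another, and steps 4 and~5 are executed once for each family named.
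\item One processor for each member compares the guess with the mark of that member. Those that find a difference write to one cell. If any does, a single processor builds the true mask of $P\cap F$ in $\bigO(\lambda)$ time. Otherwise the guess is the true mask.
\item As long as a lookup finds a block of $F$ that the true mask splits, this block is split in constant time. Lookups give its smaller part, the new matrix, and the rank of each member within its part. One processor for each member then writes the new position and block name, with the smaller part in front.
\end{enumerate}
Ties are broken as before, and the new blocks from steps 2 and 5 are sorted together before they enter the lists. The representatives clear the flags of the families at the end. A reported family contains a state of $P\subseteq\pre(B)$, so it does have a current guess. Steps 4 and 5 have enough processors because $p\geq\lambda$.

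\subsection{Complexity and Correctness}
\begin{thm}\label{thm:queue}
On a CRQW PRAM with $p$ processors and $\bigO(m+n\log n)$ memory, RCPP is solved by a randomised algorithm that is always correct and has expected time $\bigO(n)$ on every input. Its expected work is $\bigO((n+m)\log n)$.
\end{thm}
\begin{proof}
Whatever the guesses are, a family is reported exactly if $P$ splits one of its blocks, and step~5 uses the true mask. So \Split{} has the same effect on the blocks, intervals and lists as in Section~\ref{sec:rcpp}. By Lemma~\ref{lem:correct}, the output is correct, and the splitters, constellations and families do not depend on the random choices.

Concurrent writes occur only in \Gather{} and in step~4. The second counting step obeys the same bound as the first, and step~1 takes $\bigO(1+w/p)$ time. Step~5 takes constant time for each split. In view of Lemmas~\ref{lem:rest} and~\ref{lem:create}, it remains to bound the gathering in step~2, and steps 3 and~4.

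\emph{Gathering in step 2.} At most $2\sum_D|\Delta_D|$ processors are active, where $D$ now ranges over the blocks outside the families that are split. By Lemma~\ref{lem:queue} and subadditivity, the expected time over the whole run is
\[
\bigO\Bigl(n+\sum\varphi(|\Delta_D|)+\sum\min(|\Delta_D|,\lambda)\Bigr),
\]
with both sums taken over all splits outside the families. The first sum is $\bigO(n)$ by Lemma~\ref{lem:sum}. By the same lemma, at most $n/\lambda$ splits have $|\Delta_D|>\lambda$, and they contribute at most $n$ to the second sum. If $|\Delta_D|\leq\lambda$, then all states of $\Delta_D$ are in a family at the end of this iteration. A state thus occurs in such a set in only one iteration, and hence at most twice. So the second sum is at most $3n$.

\emph{Steps 3 and 4.} Consider the pairs of a call of \Split{} and a family in which this call splits a block. There are fewer than $n$ such pairs, they are determined by the input, and no other pair produces a report. Fix one, with family $F$, splitter $B$ and constellation $C$.

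Let $x\in F$ and $U\in\{B,C\setminus B\}$. If $x$ does not reach $U$, then $\eta(x,U)=0$. Otherwise, $\eta(x,U)$ is the exclusive or of a fixed non-empty set of the strings $\rho_y$, and it is zero with probability $2^{-\lambda}$. The guess is therefore wrong with probability at most $2\lambda2^{-\lambda}$.

If the guess is right, step~1 flags $F$, there is exactly one report, and step~4 takes constant time. If it is wrong, there are at most $\lambda$ reports and step~4 takes $\bigO(\lambda)$ time, including the time for its queued writes. Since $\lambda^22^{-\lambda}$ is bounded, the expected number of reports and the expected time for step~4 are $\bigO(1)$ for each pair. By Lemma~\ref{lem:queue}, gathering and reading $r$ reports takes expected time $\bigO(1+r)$. These steps thus take expected time $\bigO(n)$ in total.
\end{proof}

\section{Bisimulation Coarsest Refinement Problem}\label{sec:lts}
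For a large set of labels, the translation to RCPP adds too many states. We now treat labels directly, on the arbitrary CRCW PRAM used in~\cite{MGHHW}. We need the fact that this machine finds the first $1$ among $d$ bits in constant time with $d$ processors~\cite{FRW}.

\subsection{The PRAM Algorithm}
\subsubsection{Preprocessing}
We sort the transitions and partition the states by their sorted lists of outgoing labels. To compare these lists, we cut each list of length at least two into consecutive pairs, padding with a blank if needed. By sorting, we replace each pair by a number that is the same exactly for equal pairs. We repeat this until no list has more than one symbol. Two lists were equal exactly if they had the same length and end with the same symbol. The total length of the unfinished lists drops by at least a third in each phase. The time is therefore $\bigO(n+\log^2(n+m))$, which is $\bigO(n+\log^2|\Act|)$ because $m\leq n^2|\Act|$. The resulting partition is stable under $S$, and it separates no bisimilar states.

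\subsubsection{The algorithm}
We keep records for triples $(x,a,C)$ and run the counting step with keys $(x,a)$, of which there are at most $m$. The \emph{signature} of $x$ has two bits for each outgoing label $a$ of $x$. They say whether $x\in\pre_a(B)$ and whether $x\in\pre_a(B)\setminus\pre_a(C\setminus B)$. As in~\cite{MGHHW}, the states of a block have the same labels, so their signatures are aligned. The signatures have total length at most $2m$. They are zero between iterations, and the representatives set and later clear at most $2w$ bits. An iteration must split each block into its \emph{classes} of equal signatures.

For a non-empty subset $G$ of a block, let $\mu_G$ have a $1$ in position $j$ exactly if more than half of the signatures in $G$ do. For each $j$, at most $|G|/2$ states of $G$ differ from $\mu_G$ in position $j$.

\begin{description}
\item[Detecting boundaries.] A boundary now lies between neighbours in a block that have different signatures. Each bit that was set is compared with the corresponding bit of both neighbours in the block. If they differ, its address is written to a cell for that boundary. The processor whose address remains there puts the boundary on its list. The boundaries are collected using Lemma~\ref{lem:common}.

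\item[Finding the deviating states.] For each block $D$ with a boundary, equation~\eqref{eq:count} holds for each position of the signatures. One tally thus gives all vectors $\mu_D$. It has one batch for each boundary and keys $(D,j)$. Let $\Delta_D$ be the set of states of $D$ whose signature is not $\mu_D$. We compare the first state of each run with $\mu_D$, and apply Lemma~\ref{lem:move} to list $\Delta_D$ and move it to the front. If $D\setminus\Delta_D$ is non-empty, it is a class.

\item[Classifying.] We proceed in levels. At level $0$ the \emph{groups} are the blocks $D$, and only the states of the sets $\Delta_D$ take part. At each level, a state in group $G$ finds the first position $j$ in which it differs from $\mu_G$. The states of $G$ with no such position form a class and stop. The others form the groups of the next level according to $(G,j)$. One tally gives each new group its size and a leader, namely its state of rank $0$. A second tally, with one batch for each state, gives the new vectors $\mu_G$.

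\item[Performing splits.] A last tally ranks the states of the sets $\Delta_D$ within their classes. One processor assigns intervals and names to these classes and updates the lists and the queue. The states then move to their places. If $\Delta_D=D$, one of its classes takes over the name of $D$.
\end{description}
A key $(G,j)$ is encoded as the address of bit $j$ in the signature of the leader of $G$. For a block, the leader is the state that is first in its interval at the start of the iteration. So all keys are less than $2m$.

\subsection{Complexity and Correctness}
\begin{thm}\label{thm:lts}
On an arbitrary CRCW PRAM with $p$ processors and $\bigO((n+m)\log(n+m))$ memory, BCRP is solved deterministically in time $\bigO(n+\log^2|\Act|)$.
\end{thm}
\begin{proof}
States of a block with equal signatures stay in the same group, and states that stop together have equal signatures. So an iteration has the effect of line~6 of Algorithm~\ref{alg:pt} for every label. The proof of Lemma~\ref{lem:pt} applies to each label separately, and its bounds on the splitters are unchanged. This gives correctness. It also shows that the counting steps and the scans for boundaries take $\bigO(n)$ time in total. The tally table has size $\bigO((n+m)\log n)$ and is zeroed in $\bigO(n)$ time.

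Fix an iteration in which some block is split, and let $\sigma=\sum_D|\Delta_D|$. Suppose that $t$ states, with signatures of total length $z$, take part in a level. By Lemma~\ref{lem:tally} and Fact~\ref{fact:basic}, this level takes time
\begin{equation}\label{eq:level}
\bigO(z/p+t/\log n+\sqrt\sigma).
\end{equation}
Each boundary of $D$ is adjacent to a state of $\Delta_D$, so $D$ has $\bigO(|\Delta_D|)$ boundaries and runs. All signatures in $D$ have the same length. Hence the bound~\eqref{eq:level} for level $0$ also covers the gathering, the search for the deviating states, and the final tally and moves. Assigning intervals and names takes constant time for each class of a split block, and $\bigO(n)$ time overall.

A group has at most half the size of the group it came from. Thus a state $x\in\Delta_D$ with class $D'$ has $|D'|\leq|D|/2$, and it takes part in at most $1+\log(|D|/|D'|)\leq2\log(|D|/|D'|)$ levels. Over the whole run this telescopes to at most $2\log n$ levels for each state. The first two terms of~\eqref{eq:level} therefore add up to $\bigO((m\log n)/p+n)=\bigO(n)$.

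The groups of level $1$ have at most $\sigma$ states, so there are at most $2+\log\sigma$ levels. The last term of~\eqref{eq:level} thus contributes $\bigO(\sigma^{7/8})$ to the iteration. Let $M$ be a largest class of $D$. Either $M=D\setminus\Delta_D$ or $|M|\leq|D|/2$, and in both cases $|\Delta_D|\leq2|D\setminus M|$. View the division of $D$ as splitting off the classes other than $M$ one at a time. Each is the smaller part of its split, because the remainder contains $M$. By subadditivity, $\sigma^{7/8}$ is at most twice the sum of $|D'|^{7/8}$ over these classes $D'$. Lemma~\ref{lem:sum} bounds the total by $\bigO(n)$. Adding the preprocessing gives the theorem.
\end{proof}

\section{Related work}\label{sec:related}
The closest results are those of Martens et al.~\cite{MGHHW,MGHHWj} and of Rajasekaran and Lee~\cite{RL}, listed in Table~\ref{tab}. The latter also start from the Paige--Tarjan algorithm, and their work is $\bigO(m\log^2n)$. As reported in~\cite{MGHHW}, Jeong et al.~\cite{Jeong} gave an earlier linear time algorithm that may return a wrong answer. Martens and Wijs~\cite{MW} tried leader election by compare-and-swap in GPU algorithms for minimising automata. For the related problem of colour refinement, Biondi, Tribastone and Tschaikowski~\cite{BTT} give a Monte Carlo GPU algorithm with $\bigO(nm)$ expected work.

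Groote, Martens and de Vink~\cite{GMV} proved worst-case lower bounds of $\Omega(n)$ parallel steps and $\Omega((n+m)\log n)$ sequential cost for partition refinement; for the latter see also~\cite{BBG}. These bounds do not apply to algorithms of other kinds. Computing the OR of $n$ bits takes $\Omega(\log n)$ time with exclusive writes~\cite{CDR}, and $\Omega(\log n/\log\log n)$ deterministic time with queued writes~\cite{GMR}. This is the reason to bound the time of a whole run rather than that of each election.

Several of our tools are known. Storing blocks as intervals is standard~\cite{VL}. The tally is a multiprefix operation, for which Sheffler~\cite{Sheffler} used a similar arrangement in rows and columns. Lemma~\ref{lem:common} is a simple relative of Ragde's compaction theorem~\cite{Ragde}. Sampling and dart throwing are the usual means of reducing contention~\cite{GMR,GMR2}. Fingerprinting sets by exclusive or appears in~\cite{WC}, and the renaming of pairs goes back to~\cite{KMR}. Our contribution is to make the cost of communication depend on the smaller parts of the splits. The boundaries, the verified guesses for families and the majority vectors for labels all serve this purpose.

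\section{Conclusion}
RCPP can be solved in expected linear parallel time when concurrent writes are served one at a time, with no more expected work, up to a constant factor, than the Paige--Tarjan algorithm. With common concurrent writes the same bounds hold deterministically. With arbitrary concurrent writes they extend to systems with polynomially many labels.

The results are asymptotic, and we have not implemented the algorithms. In particular, $\lambda$ is too small for the families to matter on inputs of realistic size. We do not know whether Theorem~\ref{thm:queue} can be derandomised or extended to an unbounded number of labels. We also leave open whether dense systems admit linear time with exclusive writes and polynomially many processors.

\end{document}
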